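# Resolvent-Based Gaussian Graphical Model Selection from Glauber Dynamics, with a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a Gaussian graphical model on $p$ nodes, with maximum degree $d$ and minimum normalized edge strength $\kappa$, from one trajectory of Glauber dynamics. We give a polynomial-time algorithm that succeeds with probability $1-\delta$ after observing a stationary trajectory for time
$$O\big((\kappa^{-2}+d/\kappa)\log(p/\delta)\big).$$
No assumption is made on mixing, conditioning or variances. Any other start costs an explicit additive burn-in. Earlier mixing-free bounds were $O(d^3\kappa^{-5}\log(p/\delta))$ in polynomial time and $\widetilde O(d^2\kappa^{-2})$ by exhaustive search. For $\kappa\le 1/d$, our bound meets the information-theoretic lower bound up to a universal constant. For $1/d\le\kappa\le1/\mathrm{polylog}\,p$ and $p\ge\mathrm{poly}(d)$, we prove that low-degree estimators need time $d/\kappa$, up to logarithms. The algorithm uses increments over exponential time windows, whose covariance is a resolvent of the precision matrix.

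## 1 Introduction

A Gaussian graphical model (GGM) records conditional independences in the zero pattern of a precision matrix $\Theta$. Most theory for recovering this pattern assumes independent samples. Tirukkonda, Rayas and Dasarathy [1] asked instead how long one must watch a single trajectory of Glauber dynamics, in which each node is resampled once per unit time on average. They gave two algorithms under a contraction condition and a lower bound of order $\kappa^{-2}\log p$. Later work [2, 3] removed the contraction condition but left polynomial gaps to the lower bound.

In the table, $\beta_{\min}$ and $\beta_{\max}$ are the extreme values of $|\Theta_{ij}|/\Theta_{ii}$ over edges, and $r=\max_i\sum_{j\ne i}|\Theta_{ij}|/\Theta_{ii}$.

| Method | Observation time | Polynomial time | Conditions |
|---|---|---|---|
| LET-GL [1] | $d^3\beta_{\min}^{-5}\,\mathrm{polylog}(p/\delta)$ | yes | $d\beta_{\max}<1$, bounded variances |
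| BTR-GL [1] | $\widetilde O(d\kappa^{-2}/(1-r))$ | no | the same |
| Shen et al. [2] | $d^3\kappa^{-5}\log(p/\delta)$ | yes | none |
| Shen et al. [2] | $(t_{\rm mix}+d^2\kappa^{-2})\kappa^{-2}\log(p/\delta)$ | yes | depends on the mixing time |
| LS-DuNeS [3] | $\widetilde O(d^2\kappa^{-2})$ | no | hides logarithms of conditioning and initial energy |
| **This paper** | $(\kappa^{-2}+d/\kappa)\log(p/\delta)$ | yes | stationary start, or additive burn-in |

**NIR-GL (Newton Iteration on Resolvents for Graph Learning).** Our algorithm estimates all edges jointly and halves the entrywise error in each round. It uses $\widetilde O(p^2(d^2+\kappa^{-2}))$ arithmetic operations (Theorem 1). In the scaling $\kappa\asymp1/d$ considered in [1], it needs the optimal time $d^2\log p$. The best earlier polynomial-time bound in that scaling is $d^6\log p$, and it requires fast mixing.

**Initialization.** From a deterministic start $x$, a burn-in of order $(1+x^\top\Theta x)\kappa^{-1}\log^2(p/\kappa\delta)$ suffices, however slowly the chain mixes. A logarithmic number of relaxation times also suffices (Theorem 2). Under the hypotheses of [1], this improves both of its upper bounds from every start. When the initial energy is very large *and* the chain mixes slowly, our results do not supersede [2, 3].

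**Lower bound.** We show that polynomials of polylogarithmic degree cannot usefully estimate an edge before time $d/\kappa$, up to logarithms (Theorem 3). This is an unconditional statement about a restricted class of estimators. It is the customary evidence, though not a proof, that efficient algorithms need the second term of our bound.

## 2 Preliminaries & Problem Statement

**Notation.** We write $a\lesssim b$ if $a\le Cb$, where $C$ denotes an absolute constant. The algorithm has one parameter $A$, a sufficiently large absolute constant. In the proofs, $C$ and $\lesssim$ do not depend on $A$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$.

### 2.1 Gaussian Graphical Models

Let $\Theta\succ0$ and $\pi=\mathcal N(0,\Theta^{-1})$. The edge set $E$ consists of the pairs $i\ne j$ with $\Theta_{ij}\neq0$. All degrees are at most $d$, where $1\le d<p$. The set $\mathrm{cl}(i)$ consists of $i$ and its neighbors. The normalized precision matrix is $\Theta^\circ_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$.

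### 2.2 Glauber Dynamics & The Data Model

Each node has an independent rate-one Poisson clock. When the clock of $a$ rings, $X_a$ is resampled from its conditional law under $\pi$. Our algorithm is invariant under rescaling of coordinates, so in all lemmas and proofs **we take $\Theta_{aa}=1$**. With $R(t)=\Theta X(t)$, a ring of $a$ at time $t$ then produces the jump
$$J_t=X_a(t)-X_a(t-)=-R_a(t-)+\xi_t,\qquad \xi_t\sim\mathcal N(0,1).\tag{1}$$

The *noiseless dynamics* is (1) with $\xi\equiv0$. The *schedule* $\mathcal S$ consists of all clocks and all random times drawn by the algorithm. Each update preserves $\pi$. Hence, given $\mathcal S$, a trajectory started from $\pi$ is a centered Gaussian process with $X(t)\sim\pi$ for every $t$.

### 2.3 The Structure Learning Problem

We are given $d$, $\kappa\in(0,1]$, $\delta\in(0,1/2)$ and the trajectory on $[0,T]$. We must output $E$ with probability at least $1-\delta$ whenever $|\Theta^\circ_{ij}|\ge\kappa$ on all edges.

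## 3 Related Work

**Learning from dynamics.** Bresler, Gamarnik and Shah [4] introduced the problem for Ising models. The polynomial-time Gaussian methods of [1, 2] look for short update patterns during which other neighbors stay still. Our normalization step follows [2], which also observes that edges appear in covariances of stationary increments. Reference [3] adapts the exhaustive neighborhood search of [5]. It also gives a bound $\widetilde O(d^4\kappa^{-2})$ that is uniform over starts and conditioning.

**Precision estimation from i.i.d. data.** The map $M\mapsto2M-M\widehat\Sigma M$ is the Newton–Schulz step for matrix inversion. Janková and van de Geer [6] use it to debias the graphical lasso. The entrywise rate $\sqrt{\log p/n}+d\log p/n$ is known for $n$ independent samples from well-conditioned models [6, 7]. We obtain its analogue from one trajectory with no spectral assumption.

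**Gibbs samplers.** Lemma 2 is a discrete form of the forward–backward decomposition of Lyons and Zheng [8]. Convergence at the rate of the spectral gap goes back to Amit [9]. Our gap-free burn-in uses a high-probability form of the $1/t$ rate of randomized coordinate descent [10].

**Low-degree lower bounds.** We use the estimation framework of Schramm and Wein [11]. Expanding in underlying independent variables is in the spirit of Sohn and Wein [12], and Hoeffding decompositions are used in this area by Kunisky [13]. Our hard instance is a dynamical relative of negatively spiked sparse PCA [14, 15].

## 4 NIR-GL: Newton Iteration on Resolvents for Graph Learning

### 4.1 Intuition behind the Algorithm

The covariance $\Theta^{-1}$ can be arbitrarily large in directions that relax slowly. Taking increments removes this difficulty and keeps the graph.

**Lemma 1 (Resolvent identity).** *Let $X$ be stationary and let $\tau$ be an independent exponential variable of rate $\nu$. Then $Z=e^{-\nu\tau/2}(X(\tau)-X(0))$ satisfies $\mathbb E ZZ^\top=\Omega^{-1}$, where $\Omega=2\nu I+\Theta$.*

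Increments are also weakly dependent, whether or not the chain mixes.

**Lemma 2 (Jumps).** *Let $X$ be stationary and condition on $\mathcal S$. The variables $R_a(t-)$, indexed by all nodes $a$ and rings $t$ of $a$, are i.i.d. standard normal. Each jump has variance $2$, and the covariance matrix of any finite family of jumps is at most $4I$.*

Here is the heuristic for the rate. Suppose an estimate of $\Theta$ has no false edges and has entrywise error $\gamma$. A Newton step toward $\Omega$ has bias about $d\gamma^2/\nu$ and noise about $\sqrt{\nu\log p/T}$. With $\nu\asymp1+d\gamma$, both are a small multiple of $\gamma$ once $T\gtrsim(\gamma^{-2}+d/\gamma)\log p$. So short windows are needed only while the target accuracy is coarse, and $d$ never multiplies $\kappa^{-2}$.

### 4.2 The NIR-GL Algorithm

**Input:** $d,\kappa,\delta$ and a trajectory on $[0,T]$, where
$$T=A^7(\kappa^{-2}+d/\kappa)\log(p/\delta).\tag{2}$$

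1. For each $a$, let $g_a^{-2}$ be half the average squared jump of $X_a$. Put $G=\mathrm{diag}(g_a)$ and $\widehat\Theta=I$.
2. For $\gamma=1,\frac12,\frac14,\dots$, as long as $\gamma\ge\kappa$, do the following.
   - Set
   $$\nu=A(1+d\gamma),\quad \ell=A\log\frac{p\gamma}{\kappa\delta},\quad n=\Big\lceil \frac{A^4\nu^2\ell}{\gamma^2}\Big\rceil,\quad h^2=\frac{A^2\nu^2}{\gamma}\log\frac\nu\gamma .$$
   - Draw i.i.d. exponentials $\tau_1,\dots,\tau_n$ of rate $\nu$, and put $t_k=\tau_1+\dots+\tau_k$. Compute
   $$Z_k=e^{-\nu\tau_k/2}\big(X(t_k)-X(t_{k-1})\big),\qquad W_k=(2\nu I+\widehat\Theta)GZ_k .$$
   - For all $i\ne j$, compute
   $$\check\Theta_{ij}=2\widehat\Theta_{ij}-\frac1n\sum_{k=1}^n\mathrm{clip}(W_{ki}W_{kj}),$$
   where clip is the projection onto $[-400h^2,400h^2]$.
   - For all $i\ne j$, set $\widehat\Theta_{ij}=\check\Theta_{ij}\mathbf 1\{|\check\Theta_{ij}|>\gamma/4\}$.
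3. Return $\widehat\Theta$ and its off-diagonal support $\widehat E$.

The algorithm reports failure if some node never jumps or if $t_n>T$ in some round.

### 4.3 Performance guarantees

**Theorem 1.** *Let $\Theta\succ0$ have maximum degree at most $d$, and let $X(0)\sim\pi$. With $T$ as in (2), with probability at least $1-\delta$,*
$$\widehat E\subseteq E\qquad\text{and}\qquad\|\widehat\Theta-\Theta^\circ\|_{\max}<\kappa .$$
*In particular, $\widehat E=E$ if every edge has $|\Theta^\circ_{ij}|\ge\kappa$. The expected number of arithmetic operations is $O(p^2(d^2+\kappa^{-2})\log^2(p/\kappa\delta))$.*

**Theorem 2 (Any start).** *Let $X(0)=x$, and put $\mathcal E=x^\top\Theta x$ and $\lambda=\lambda_{\min}(\Theta^\circ)$. There is an absolute constant $C_1$ such that the conclusions of Theorem 1 hold for NIR-GL run on $[b,b+T]$, whenever*
$$b\ge C_1\min\Big\{\frac1\lambda\log\frac{p+\mathcal E}{\delta},\ \ \frac{1+\mathcal E}{\kappa}\log^2\frac p{\kappa\delta}\Big\}.$$

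**Remark 1 (The setting of [1]).** If $d\beta_{\max}<1$, the minimum edge strength satisfies $\beta_{\min}\le\kappa<1/d$, and $\lambda\ge1-r$. The total observation time is then
$$O\Big(\frac{1}{\kappa^{2}}\log\frac p\delta+\frac1{1-r}\log\frac{p+\mathcal E}\delta\Big).$$
The degree has disappeared, and the mixing cost is additive.

**Remark 2 (Optimality).** The lower bound $\Omega(\kappa^{-2}\log p)$ of [1] is proved for stationary starts. Theorem 1 is therefore minimax optimal up to a universal constant for $d\ge2$, $\kappa\le1/d$, fixed $\delta$ and large $p$.

*Proof strategy.* Without mixing, later data need not be independent of an earlier estimate, so sample splitting does not help. We instead prove concentration for a fixed family of bilinear forms that depends only on the true $\Theta$. On that event, every Newton step succeeds deterministically. Appendix A proves the theorems and Appendix B proves the lemmas.

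## 5 Observation Time Lower Bounds

**Model class.** Let $m=d+1$ and $p=qm$. Partition the nodes uniformly at random into $q$ cliques of size $m$. Put $\Theta_{aa}=1$, put $\Theta_{ab}=\kappa$ for distinct nodes in the same clique, and let all other entries be zero. We observe a stationary trajectory on $[0,T]$. The target is $I_{12}=\mathbf 1\{\{1,2\}\in E\}$, whose mean is $\rho=d/(p-1)$.

**Estimators.** The *path* $\mathbf X_a$ of node $a$ consists of its *clock* (its ring times) and its *values* (initially and after each ring). A *degree-$D$ estimator* is a finite sum of terms of the following kind. Each term involves at most $D$ paths. It is a polynomial of degree at most $D$ in their values, with coefficients that are bounded measurable functions of their clocks. This class contains every polynomial of degree $D$ in the variables $X_a(t)$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $D\ge1$ and $\Gamma=C_0D^6\log^3d$. Suppose that*
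$$\frac1d\le\kappa\le\frac1\Gamma,\qquad q\ge d^{C_0},\qquad T\le\frac{d}{\kappa\Gamma}.$$
*Then every degree-$D$ estimator $f$ satisfies $\mathbb E(f-I_{12})^2\ge(1-1/d)\rho$.*

**Remark 3.** The estimator $f=0$ has error $\rho$. In contrast, a procedure that outputs a graph of degree at most $d$, and is correct with probability $1-\delta$, has error at most $2\delta\rho$ on an average pair. For $D=\mathrm{polylog}\,p$, Theorem 3 thus matches the term $d/\kappa$ in (2) up to logarithms.

## 6 Discussion

For stationary trajectories, the term $\kappa^{-2}\log p$ in our bound is necessary for every estimator. The term $d/\kappa$ is necessary, up to logarithms, for low-degree estimators in the range of Theorem 3. We do not claim that it is necessary when computation is unlimited. It remains open whether (2) can be achieved in polynomial time uniformly over all starts, with no burn-in. We have not optimized constants or run experiments.

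## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 1

For the analysis, let the trajectory continue past $T$.

**Lemma 3 (Normalization).** *With probability at least $1-\delta/8$, $|g_ag_b-1|\le\kappa/A$ for all $a,b$.*

Fix a round, and put $\Lambda=A\nu^2/\gamma$ and $\vartheta=\gamma/\nu$. The definitions give
$$\frac{\Lambda\ell}{n}\le\frac\gamma{A^3},\quad \nu\sqrt{\frac\ell n}\le\frac\gamma{A^2},\quad \frac1\vartheta\ge A(d+1),\quad n\le\vartheta^{-6}\ell,\quad h^2=A\Lambda\log\frac1\vartheta.\tag{3}$$

Fix also a pair $i\ne j$. Let $\mathcal V$ consist of the two *columns* $\Theta e_i,\Theta e_j$ and the *coordinate vectors* $\nu e_a$ for $a\in\mathrm{cl}(i)\cup\mathrm{cl}(j)$. Let $N_{ka}$ count the rings of $a$ in the window $(t_{k-1},t_k]$, and put
$$L_k(v)=e^{-\nu\tau_k}\sum_av_a^2N_{ka}.$$

Call window $k$ *light* if $N_{ka}\le A/\gamma$ for all $a\in\mathrm{cl}(i)\cup\mathrm{cl}(j)$ and $L_k(v)\le\Lambda$ for both columns. In a light window, $L_k(v)\le\Lambda$ for every $v\in\mathcal V$. Let $\chi_k$ indicate that window $k$ is light, and put $Y^v_k=\chi_k\langle v,Z_k\rangle$. For $v,v'\in\mathcal V$, let $w=\nu$ if $v=v'$ is a coordinate vector, and $w=1$ otherwise.

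**Lemma 4 (Window statistics).** *With probability at least $1-Cp^2e^{-\ell}$, the following hold for all $v,v'\in\mathcal V$.*

- *(a) At most $2\ell/\log(1/\vartheta)$ windows are not light.*
- *(b) $\sum_k(|Y^v_k|-h)_+^2\lesssim\Lambda\ell$.*
- *(c) $|n^{-1}\langle Y^v,Y^{v'}\rangle-v^\top\Omega^{-1}v'|\lesssim w\gamma/A$.*

Since $\log\frac{p\gamma}{\kappa\delta}\le\frac\gamma\kappa\log\frac p\delta$, we have $2n/\nu\le T$. Hence $\mathbb P(t_n>T)\le e^{-n/4}\le e^{-\ell}$. For large $A$, $Cp^4e^{-\ell}\le\delta\kappa/(8\gamma)$, and these bounds sum to at most $\delta/4$ over the rounds. So with probability at least $1-\delta/2$, no failure is reported and both lemmas hold for all rounds and pairs. We work on this event.

We prove by induction that round $\gamma$ starts with $\|\widehat\Theta-\Theta\|_{\max}\le\gamma$ and no false edges. This is true for $\gamma=1$. Put
$$M=G(2\nu I+\widehat\Theta)G=\Omega+\Delta .$$
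Then $|\Delta_{aa}|\le3\nu\gamma/A$. Off the diagonal, $\Delta$ is supported on $E$ and bounded by $2\gamma$. Also $g_iW_{ki}=(MZ_k)_i$.

**Bias.** We have $2M-M\Omega^{-1}M=\Omega-\Delta\Omega^{-1}\Delta$. Write $\Omega^{-1}=I/(2\nu)-P$. Then $0\preceq P\preceq I/(2\nu)$ and $P\preceq\Theta/(4\nu^2)$, so $P_{aa}\le1/(4\nu^2)$. Using $d\gamma/\nu\le1/A$,
$$\frac{|(\Delta^2)_{ij}|}{2\nu}\le\frac{12\nu\gamma^2/A+4d\gamma^2}{2\nu}\lesssim\frac\gamma A,\qquad (\Delta P\Delta)_{aa}\le2\Delta_{aa}^2P_{aa}+8d\gamma^2\|P\|\lesssim\frac\gamma A .$$
Since $\Delta P\Delta\succeq0$, the second bound also controls its off-diagonal entries. Thus
$$|(2M-M\Omega^{-1}M)_{ij}-\Theta_{ij}|\lesssim\gamma/A.\tag{4}$$

**Fluctuation.** Write $Me_i=\Theta e_i+2\nu e_i+\Delta e_i=\sum_{v\in\mathcal V}c_vv$. Then $\sum|c_v|\le5$, and $|c_{\nu e_a}|\le2\gamma/\nu$ for $a\ne i$. Expand $Me_j$ in the same way, with coefficients $c'_v$. Because $i\ne j$, we have $\sum_a|c_{\nu e_a}c'_{\nu e_a}|\lesssim\gamma/\nu$, which offsets the factor $w=\nu$ in (c). With $U_{ki}=\chi_k(MZ_k)_i$, we obtain
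$$\Big|\frac1n\sum_kU_{ki}U_{kj}-(M\Omega^{-1}M)_{ij}\Big|\lesssim\frac\gamma A.\tag{5}$$

**Clipping.** If clipping acts in a light window, then $\max(|U_{ki}|,|U_{kj}|)>10h$. The resulting change in $g_ig_jW_{ki}W_{kj}$ is at most
$$|U_{ki}U_{kj}|\le4(|U_{ki}|-5h)_+^2+4(|U_{kj}|-5h)_+^2 .$$
Now $(|U_{ki}|-5h)_+\le\sum_v|c_v|(|Y_k^v|-h)_+$, and likewise for $j$. By (b) and the triangle inequality, these changes total $O(\Lambda\ell)$. By (a), the clipped terms from the other windows total $O(A\Lambda\ell)$. After division by $n$, both are $O(\gamma/A^2)$ by (3).

Combining this with (4), (5) and $M_{ij}=g_ig_j\widehat\Theta_{ij}$ gives $|g_ig_j\check\Theta_{ij}-\Theta_{ij}|\lesssim\gamma/A$. By Lemma 3, $|\check\Theta_{ij}-\Theta_{ij}|\le\gamma/4$ for large $A$. Thresholding removes all non-edges and leaves error at most $\gamma/2$, which completes the induction. The last round has $\gamma/2<\kappa$.

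Each round costs $O(np^2+pT)$ expected operations, and there are $O(1+\log(1/\kappa))$ rounds. ∎

### A.2 Proof of Theorem 2

Let $\Phi_t$ be the linear map given by the noiseless dynamics on $[0,t]$. With common clocks and noise, the trajectories from $x$ and from $0$ satisfy
$$X^x(t)=X^0(t)+\Phi_tx.\tag{6}$$

Put $y=\Theta^{1/2}x$ and $\Pi=\Theta^{1/2}\Phi_b\Theta^{-1/2}$. Since $\pi$ is preserved, (6) shows that $\Theta^{1/2}X^x(b)\sim\mathcal N(\Pi y,I-\Pi\Pi^\top)$ given $\mathcal S$.

In the noiseless dynamics, a ring of $a$ lowers $z^\top\Theta z$ by $(\Theta z)_a^2$. The expected rate of decrease is therefore $\|\Theta z\|^2\ge\lambda z^\top\Theta z$. Hence $V=\|\Pi y\|^2+\|\Pi\|_F^2$ has mean at most $(p+\mathcal E)e^{-\lambda b}$.

If $V\le1/2$, the KL divergence of the Gaussian above from $\mathcal N(0,I)$ is at most $V/2$. By Pinsker's inequality, the total variation distance is at most $\sqrt{2V}$, and this bound is trivial for $V>1/2$. Under the first bound on $b$, the law of $X(b)$ is thus within $\delta/2$ of $\pi$. Section A.1 has failure probability at most $\delta/2$, so this case follows.

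For the second bound, repeat Section A.1 using the next lemma.

**Lemma 5.** *If $b\ge C_1(1+\mathcal E)\kappa^{-1}\log^2(p/\kappa\delta)$, then Lemmas 3 and 4 hold for the trajectory after time $b$, outside one additional event of probability at most $\delta/2$.* ∎

### A.3 Proof of Theorem 3

The hypotheses imply $D\le\Gamma\le d$, so $m$ is large when $C_0$ is. All we need about the dynamics is the following statement about one clique.

**Lemma 6.** *There are a set of admissible clocks, each with at most $3m^2$ rings, and a permutation-invariant event $\mathcal R$ determined by the clocks of the clique. On $\mathcal R$ all clocks are admissible, and $\mathbb P(\mathcal R)\ge1-2m^{-3}$.*

*Consider functions $\varphi$ of one path that vanish for inadmissible clocks and are polynomials of degree at most $D$ in the values, with square-integrable coefficients. They form a Hilbert space $\mathcal H$ under the norm*
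$$\|\varphi\|_*^2=\mathbb E\Big[\Big(\sum_{a=1}^m\varphi(\mathbf X_a)\Big)^2\,\Big|\,\mathcal R\Big].$$
*For some $1\le K\le m^C$, all $1\le r\le D+2$ and all $g\in\mathcal H^{\otimes r}$, the Hilbert tensor norm satisfies*
$$\mathbb E[g(\mathbf X_1,\dots,\mathbf X_r)^2\mid\mathcal R]^{1/2}\le2K^r\|g\|_* .$$

**Step 1: reduction.** By convexity, we may assume that $f$ is symmetric in nodes $3,\dots,p$. Call a clique *marked* if it contains node 1 or 2. Let $\mathbb E_0$ and $\mathbb E_1$ condition on $I_{12}=0$ and $I_{12}=1$ respectively, and on $\mathcal R$ for each marked clique.

Using independent coins, *keep* each unmarked clique with probability exactly $1/2$, in such a way that a kept clique has law $\mathbb P(\cdot\mid\mathcal R)$. Regard the other unmarked cliques as empty. Let $\eta$ be the set of paths in marked or kept cliques, other than $\mathbf X_1$ and $\mathbf X_2$. Let $F$ be the average of $f$ over the discarded paths. We claim that
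$$F=\sum_{S\subseteq\eta,\ |S|\le D}f_{|S|}(\mathbf X_1,\mathbf X_2;S),\qquad f_r\in\mathcal H^{\otimes(r+2)},\tag{7}$$
with the same kernels under $\mathbb E_0$ and $\mathbb E_1$.

To see this, fix $S$ and sum the terms of $f$ that also use $r$ discarded paths. The average of this sum is a polynomial of degree at most $r$ in the number of discarded cliques. That number is $(p-2-|\eta|)/m$ in both cases. Such a polynomial is a combination of the numbers $\binom{|\eta|-|S|}{j}$ for $j\le r$, and these count supersets of $S$ in $\eta$. This proves (7).

Put $\sigma^2=\mathbb E_0F^2$. By Jensen's inequality,
$$\mathbb E(f-I_{12})^2\ge(1-\rho)\,\mathbb P(\mathcal R)^2\sigma^2+\rho\,\mathbb P(\mathcal R)(1-\mathbb E_1F)^2.\tag{8}$$

Next average $F$ over $q-2-D$ of the unmarked cliques. The result again has the form (7), with kernels $g_0,\dots,g_D$ that are common to both cases. In either case, $D+2$ cliques remain.

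**Step 2: the kernels are small.** Work under $\mathbb E_0$ and fix $k\le D$. Take the conditional expectation of $F$ given $\mathbf X_1$, $\mathbf X_2$ and $k$ of the remaining unmarked cliques. In each of these $k$ cliques, take the difference between "kept" and "empty". Call the result $F_k$.

Each difference operator has $L^2$ norm at most 2 and annihilates functions that do not depend on its clique. So $F_k$ depends only on the Hoeffding component indexed by these $k$ cliques. Given $\mathbf X_1$ and $\mathbf X_2$, there are $\binom{q-2}k$ such components, and they are orthogonal with equal norms. Therefore
$$\|F_k\|_2\le2^k\sigma\binom{q-2}k^{-1/2}.\tag{9}$$

On the other hand, $F_k$ is the conditional expectation of $\sum_Sg_{|S|}(\mathbf X_1,\mathbf X_2;S)$, where $S$ ranges over sets that meet each of the $k$ cliques. Group these sets by the number of paths they take from each clique. Since cliques are independent, each group is a tensor product of one-clique linear maps applied to $g_{|S|}$. Put $B=2mK$. These maps have three properties.

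- Summing one argument over one of the $k$ cliques is an isometry, by the definition of $\|\cdot\|_*$.
- Evaluating one argument at a marked node shrinks the norm by a factor of at most $m$.
- A clique that receives $r$ arguments, counting marked nodes, gives a map of norm at most $B^r$, by Lemma 6.

The group with $|S|=k$ therefore has norm at least $\|g_k\|_*/m^2$, and it is unaffected by the conditional expectation. For $s\ge1$, there are at most $(D+2)^s$ groups with $|S|=k+s$. In each, at most $2+2s\le4s$ arguments are not handled by an isometry. Hence
$$\frac{\|g_k\|_*}{m^2}\le\|F_k\|_2+\sum_{s\ge1}\big((D+2)B^4\big)^s\|g_{k+s}\|_* .$$

Let $\theta=4m^2(D+2)B^4$, and choose $k$ to maximize $\theta^k\|g_k\|_*$. For this $k$, the sum is at most $\|g_k\|_*/(2m^2)$, so $\|g_k\|_*\le2m^2\|F_k\|_2$. For large $C_0$ we have $(q-2)/D\ge4\theta^2$. Then (9) gives $\theta^k\|g_k\|_*\le2m^2\sigma$. By maximality,
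$$\|g_s\|_*\le2m^2\sigma\theta^{-s}\qquad\text{for all }s.$$

**Step 3: conclusion.** The same grouping under $\mathbb E_1$ gives
$$|\mathbb E_1F|\le\sum_s(D+2)^sB^{s+2}\|g_s\|_*\le4m^2B^2\sigma .$$
We may assume that the left side of (8) is at most $\rho$. Then $\sigma^2\le2\rho\le2/q$, so $|\mathbb E_1F|\le m^{-2}$ for large $C_0$. The right side of (8) is now at least $\rho(1-2m^{-3})(1-m^{-2})^2\ge(1-1/d)\rho$. ∎

## Appendix B. Proofs of Lemmas

Besides Bernstein's inequality and Gaussian concentration for Lipschitz functions, we use the following standard facts.

**(F1) Hanson–Wright.** Let $Y,Y'$ be jointly Gaussian and centered, with covariances $\Sigma,\Sigma'$, and let $\ell\ge1$. With probability at least $1-2e^{-\ell}$,
$$|\langle Y,Y'\rangle-\mathbb E\langle Y,Y'\rangle|\lesssim\sqrt{\ell\,\mathrm{tr}(\Sigma\Sigma')}+\ell\sqrt{\|\Sigma\|\|\Sigma'\|}.$$

**(F2) Chernoff.** For i.i.d. $U_k\in[0,u]$, we have $\sum_{k\le n}U_k\le2n\mathbb EU_1+u\ell$ with probability at least $1-e^{-\ell}$.

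**(F3) Poisson exponentials.** For independent Poisson processes $N_j$ of rates $r_j$ and bounded predictable $x_j$, the process $\exp\sum_j\big(\int x_j\,dN_j-r_j\int(e^{x_j}-1)\,dt\big)$ is a supermartingale.

**(F4) Burkholder–Davis–Gundy.** For a càdlàg martingale $M$ started at 0 and $r\ge2$, $\|\sup|M|\|_r\lesssim r\,\|[M]_\infty^{1/2}\|_r$.

**(F5) Gebelein.** If $U,U'$ are jointly Gaussian and $\mathrm{Cov}(U\mid U')\succeq c\,\mathrm{Cov}(U)$, then $\mathbb E\,\mathrm{Var}(\varphi(U)\mid U')\ge c\,\mathrm{Var}\,\varphi(U)$.

### B.1 Proofs of Lemmas 1–3

*Lemma 1.* By (1), $\mathbb E[X(t)\mid X(0)]=e^{-t\Theta}X(0)$. So $X(t)-X(0)$ has covariance $2(I-e^{-t\Theta})\Theta^{-1}$. For each eigenvalue $s$ of $\Theta$,
$$\int_0^\infty\nu e^{-2\nu t}\,\frac{2(1-e^{-ts})}s\,dt=\frac1{2\nu+s}.\qquad∎$$

*Lemma 2.* Under $\pi$, we have $\mathbb ERX^\top=I$ and $\mathrm{Var}\,R_a=1$. So at a ring of $a$, $R_a(t-)$ is standard normal and independent of $(X_b(t-))_{b\ne a}$. The trajectory from time $t$ onward is a function of those coordinates and fresh noise. Thus $R_a(t-)$ is independent of all later members of the family. By (1), the vector of jumps is a difference of two standard Gaussian vectors, so its covariance is at most $4I$. Finally, $\xi_t$ is independent of $R_a(t-)$, which gives variance 2. ∎

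*Lemma 3.* A node rings at least $T/2$ times, except with probability $e^{-T/8}$. Apply Lemma 2 and (F1) with $\ell=A\log(p/\delta)$. This gives $|g_a^{-2}-1|\lesssim\sqrt{\ell/T}\le\kappa/A^3$. A union bound over $a$ completes the proof. ∎

### B.2 Proof of Lemma 4

The schedules inside different windows are i.i.d. The counts satisfy $\mathbb P(N_{ka}\ge s)=(1+\nu)^{-s}$ for integers $s\ge0$. Conditioning on $\tau_k$ shows that, for $a\ne b$ and $s\in\{1,2,3\}$,
$$\mathbb EN_{ka}^s\lesssim\nu^{-1},\qquad \mathbb EN_{ka}^sN_{kb}\lesssim\nu^{-2}.\tag{10}$$
Let $\Sigma^v=\mathrm{Cov}(Y^v\mid\mathcal S)$. By Lemma 2,
$$\Sigma^v\preceq4\,\mathrm{diag}\big(\chi_kL_k(v)\big)\preceq4\Lambda I.\tag{11}$$

**Part (a).** Bernoulli's inequality gives $\mathbb P(N_{ka}>A/\gamma)\le(1+\nu)^{-A/\gamma}\le\vartheta^A$. A column $v$ has at most $d+1$ nonzero entries, each of modulus at most 1. Therefore
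$$\mathbb E[e^{L_k(v)}\mid\tau_k]\le\exp\big(2(d+1)\tau_ke^{-\nu\tau_k}\big)\le e^{1/\gamma},$$
and so $\mathbb P(L_k(v)>\Lambda)\le\vartheta^A$. By (3), $\mathbb P(\chi_k=0)\le\vartheta^{A-2}$. If $H$ windows are not light, then $\mathbb E\vartheta^{-H}\le\exp(n\vartheta^{A-3})\le e^\ell$. Markov's inequality gives (a).

**Part (b).** By (11) and (3),
$$\mathbb E\Big[\sum_k(|Y_k^v|-h/2)_+^2\,\Big|\,\mathcal S\Big]\le4n\Lambda e^{-h^2/(32\Lambda)}=4n\Lambda\vartheta^{A/32}\lesssim\Lambda\ell .$$
The square root of the sum is a 1-Lipschitz function of $Y^v$. Gaussian concentration and (11) give (b), even with $h/2$ in place of $h$.

**Part (c): the conditional mean.** Put $\omega_k(v)=L_k(v)$ for coordinate vectors and $\omega_k(v)=1$ for columns. Then $\mathrm{Var}(\langle v,Z_k\rangle\mid\mathcal S)\le4\omega_k(v)$. For columns this holds because $R_i(t)$ has variance 1. By (10), $\mathbb E\,\omega_k(v)\omega_k(v')\lesssim w\nu^2$.

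Given $\mathcal S$, every window starts from $\pi$. So $m_k=\mathbb E[Y_k^vY_k^{v'}\mid\mathcal S]$ depends only on the schedule inside window $k$, and the $m_k$ are i.i.d. They satisfy $|m_k|\le4\Lambda$ and $\mathbb Em_k^2\lesssim w\nu^2$. By Lemma 1 and Cauchy–Schwarz,
$$|\mathbb Em_k-v^\top\Omega^{-1}v'|\lesssim\sqrt{w\nu^2\vartheta^{A-2}}.$$
By Bernstein's inequality and (3), $n^{-1}\sum m_k$ is within $O(w\gamma/A)$ of $v^\top\Omega^{-1}v'$, except with probability $2e^{-\ell}$.

**Part (c): the Gaussian fluctuation.** By (F1), (11) and (3), it suffices to show that, except with probability $Ce^{-\ell}$,
$$\mathrm{tr}(\Sigma^v\Sigma^{v'})\lesssim wn\nu^2.\tag{12}$$
If one of $v,v'$ is a coordinate vector, (11) bounds the trace by $16\sum_k\chi_k\omega_k(v)\omega_k(v')$. By (F2), this is $O(wn\nu^2+\Lambda^2\ell)=O(wn\nu^2)$.

If both are columns, it is enough to prove $\|\Sigma^v\|_F^2\lesssim n\nu$ for $v=\Theta e_i$. Define
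$$\phi(t)=\sum_{k\le n:\ t_k<t}\mathrm{Cov}\big(Y_k^v,R_i(t-)\mid\mathcal S\big)^2 .$$
This process is predictable for the filtration of the schedule, and $\phi\le4\Lambda$ by (11).

At the rings of $i$, the variables $R_i(t-)$ are orthonormal by Lemma 2. Bessel's inequality therefore gives
$$\sum_{t\text{ a ring of }i}\phi(t)\le\sum_k\Sigma^v_{kk}\le4n .$$

We transfer this bound to the times $t_l$, which form a Poisson process of rate $\nu$. For $x\in[0,1]$ we have $\nu(e^{x/(4\nu)}-1)+(e^{-x}-1)\le0$. Put $x=\phi/(4\Lambda)$, and apply (F3) with $x/(4\nu)$ at the times $t_l$ and $-x$ at the rings of $i$. Except with probability $e^{-\ell}$,
$$\sum_{l\le n}\phi(t_l)\le4\nu(4n+4\Lambda\ell)\lesssim n\nu .$$

Finally, $Y_l^v$ is $R_i(t_l)-R_i(t_{l-1})$ times an $\mathcal S$-measurable factor in $[0,1]$. Hence $\sum_{k\le l-2}(\Sigma^v_{kl})^2\le2\phi(t_l)+2\phi(t_{l-1})$. Entries with $|k-l|\le1$ have modulus at most 4. Thus $\|\Sigma^v\|_F^2\lesssim n\nu$, which proves (12). A union bound over $v,v'$ completes the proof. ∎

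### B.3 A Bound for the Noiseless Dynamics

**Lemma 7.** *Let $Q\succeq0$ have unit diagonal and commute with $\Theta$. Run the noiseless dynamics from a point $z$ with $z^\top\Theta z\le2$ and $z^\top Qz\le1$. For $r\ge2$, with probability at least $1-e^{-r}$,*
$$\int_0^\infty z(t)^\top Q\Theta z(t)\,dt\lesssim r^2.$$

*Proof.* Each jump lowers $z^\top\Theta z$ by its square, so the squared jumps sum to at most 2. A ring of $a$ changes $V=z^\top Qz$ by $-2(Qz)_a(\Theta z)_a+(\Theta z)_a^2$. Let $M$ be the compensated sum of the terms $(Qz)_a(\Theta z)_a$ over rings. Then
$$V(t)+2\int_0^tz^\top Q\Theta z\,ds\le3+2|M(t)|,$$
and both terms on the left are nonnegative.

Since $(Qz)_a^2\le V$, we have $[M]_\infty\le2\sup V$. Also $\sup V$ is bounded, because $\Theta\succ0$. By (F4), $\|\sup V\|_r\le3+Cr\|\sup V\|_r^{1/2}$. So $\|\sup V\|_r$ and $\|\sup|M|\|_r$ are $O(r^2)$. Markov's inequality completes the proof. ∎

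### B.4 Proof of Lemma 5

Let $X_0\sim\pi$ be independent of everything else. By (6), $X^0(t)+\Phi_tX_0$ is a stationary trajectory.

Each update matrix $P=I-e_ae_a^\top\Theta$ satisfies $\Theta P=P^\top\Theta$. Hence $(\Theta\Phi_{t-}x)_a=z^\top\Theta x$, where $z$ is obtained by running the noiseless dynamics from $e_a$ along the reversed clocks on $[0,t)$. Reversed clocks are again Poisson, and $z^\top\Theta z$ is nonincreasing. For fixed $t\ge b$, Lemma 7 with $Q=I$ gives $z^\top\Theta z\lesssim r^2/b$, except with probability $e^{-r}$.

We need this bound for all $a$, at every window endpoint and at every ring in $[b,b+T]$. The expected number of such pairs $(a,t)$ is polynomial in $p/(\kappa\delta)$. Take $r$ to be a large multiple of $\log(p/\kappa\delta)$ and apply a union bound, using the Poisson compensation formula for the rings. If $C_1$ is large in terms of $A$, then with probability at least $1-\delta/2$, at all these times,
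$$\mathrm{Var}\big((\Theta\Phi_{t-}X_0)_a\mid\mathcal S\big)\le\beta^2,\qquad|(\Theta\Phi_{t-}x)_a|\le\beta,\qquad\text{where }\beta^2=\kappa/A^2.\tag{13}$$

Given $\mathcal S$, the trajectory from $x$ is Gaussian, and its covariance is dominated by the stationary one. So all bounds above on centered Gaussian fluctuations remain valid. It remains to account for the means and the lost covariance.

*Lemma 3.* By (13), each jump has mean of modulus at most $\beta$ and variance in $[2-\beta^2,2]$. This adds $O(\beta^2+\beta\sqrt{\ell/T})=O(\kappa/A^2)$ to the error in $g_a^{-2}$, which is within the allowance.

*Lemma 4.* Part (a) concerns only the schedule. Put $u_k(\nu e_a)=\nu N_{ka}$, and $u_k(v)=2$ for columns. By (13), the conditional mean of $Y_k^v$ has modulus at most $\beta\chi_ku_k(v)$. The same bound holds for the standard deviation of the part of the stationary $Y_k^v$ that comes from $X_0$. In light windows $u_k\le A\nu/\gamma$, so the means are at most $\nu/\sqrt\gamma\le h/2$. Part (b) follows, since it was proved with $h/2$.

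For (c), (10) and $d+1\le\nu/\gamma$ give $\mathbb Eu_k(v)u_k(v')\lesssim w$ and $\mathbb Eu_k(v)^2L_k(v')\lesssim w\nu^2/\gamma$. Also $(A\nu/\gamma)^2\ell\le n/A^2$. So by (F2), except with probability $2e^{-\ell}$,
$$\sum_k\chi_ku_k(v)u_k(v')\lesssim wn,\qquad\sum_k\chi_ku_k(v)^2L_k(v')\lesssim wn\nu^2/\gamma .$$

By the first bound, the conditional mean of $n^{-1}\langle Y^v,Y^{v'}\rangle$ differs from its stationary value by $O(w\beta^2)$. By the second bound and (11), the inner product of the mean of $Y^v$ with the centered part of $Y^{v'}$ is Gaussian with variance $O(wn\nu^2)$. After division by $n$, it is $O(\nu\sqrt{w\ell/n})$, except with probability $2e^{-\ell}$. The same holds with $v$ and $v'$ exchanged. All of these terms are $O(w\gamma/A)$. ∎

### B.5 Proof of Lemma 6

Work in one clique. Put $S(t)=\sum_aX_a(t)$ and $\mu=1+\kappa d\ge\kappa m$. Then $\Theta\mathbf 1=\mu\mathbf 1$ and $\mathrm{Var}\,S=m/\mu$.

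Define the *innovations* of node $a$ to be $X_a(0)$ and, at each ring $t$ of $a$,
$$\zeta_t=X_a(t)-\kappa X_a(t-)=\xi_t-\kappa S(t-).$$
They are an invertible linear function of the values of $a$. Their variances given the clocks are constants in $[1,2]$. Let $U_a$ be the vector of innovations of $a$, standardized to variance one.

**Step 1: innovations are nearly uncorrelated.** Let $\varepsilon=10^{-4}D^{-6}$ and $\ell=12\log m$. Let $\mathcal R_0$ be the event that every clock has at most $2T+\ell\le3m^2$ rings and that
$$\big\|\mathrm{Cov}(U_a,U_b\mid\text{clocks})-\mathbf 1\{a=b\}I\big\|_F^2\le\varepsilon\qquad\text{for all }a,b.\tag{14}$$
We show that $\mathbb P(\mathcal R_0^c)\le m^{-7}$. Each ring count fails with probability at most $e^{-\ell}$.

Let $\zeta$ be an innovation created at time $u$. For $t\ge u$, put $z(t)=\mathrm{Cov}(X(t),\zeta\mid\text{clocks})$ and $s_\zeta(t)=\mathbf 1^\top z(t)$. The vector $z$ follows the noiseless dynamics, and $z(u)^\top\Theta z(u)\le\mathrm{Var}\,\zeta\le2$. Direct calculation gives $s_\zeta(u)=1/\mu$ for an initial value and $s_\zeta(u)=1-\kappa(1-\kappa)d/\mu$ otherwise. Both lie in $[0,1]$. So Lemma 7 with $Q=\mathbf 1\mathbf 1^\top$ gives $\int_u^\infty s_\zeta^2\lesssim\ell^2/\mu$, except with probability $e^{-\ell}$.

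Every later innovation satisfies $\mathrm{Cov}(\zeta_t,\zeta\mid\text{clocks})=-\kappa s_\zeta(t-)$. Define
$$H_b(t)=\kappa^2\sum_{\zeta\text{ of }b\text{ created before }t}s_\zeta(t-)^2,\qquad \Xi_{ab}(t)=\sum_{\text{rings }u\le t\text{ of }a}H_b(u).$$
Initial values of distinct nodes have covariance of modulus at most $2/m$. So the left side of (14) is at most $4/m^2+\Xi_{ab}(T)+\Xi_{ba}(T)$.

Apply (F3), together with the bounds just obtained. Except with further probability $e^{-\ell}$ for each pair $a,b$,
$$\sum_{\text{rings }u\le T\text{ of }a}\min\{H_b(u),3\kappa\}\le2\int_0^TH_b+3\kappa\ell\lesssim\ell^3\Big(\frac{\kappa T}m+\kappa\Big)\lesssim\frac{\ell^3}\Gamma .$$
For large $C_0$, this sum is at most $\varepsilon/4$.

It remains to remove the minimum. While $\Xi_{bb}(t-)\le1/2$, the innovations of $b$ created before $t$ have covariance at most $3I$. Then $H_b(t)\le3\kappa^2\,\mathrm{Var}\,S\le3\kappa$. Induction over the rings of $b$ shows that $\Xi_{bb}\le\varepsilon/4$ throughout, so the minimum is never active. This proves (14). The total failure probability is $O(m^3e^{-\ell})\le m^{-7}$.

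Call a clock $c$ *admissible* if $\mathbb P(\mathcal R_0^c\mid\text{clock of node }1=c)\le m^{-3}$. By Markov's inequality, a clock is inadmissible with probability at most $m^{-4}$. Let $\mathcal R$ be the event that $\mathcal R_0$ holds and all clocks are admissible. Then $\mathbb P(\mathcal R^c)\le2m^{-3}$. The same bound holds conditionally on any one admissible clock.

**Step 2: comparison with a product law.** Let $g$ be a polynomial of degree at most $k$, and suppose $\|\Sigma-I\|_F\le1/2$. We claim that
$$\Big|\log\frac{\mathbb E_{\mathcal N(0,\Sigma)}g^2}{\mathbb E_{\mathcal N(0,I)}g^2}\Big|\le4k\|\Sigma-I\|_F.\tag{15}$$
Along $\Sigma_s=I+s(\Sigma-I)$, the derivative of $\mathbb Eg^2$ is $\mathbb E\langle\Sigma-I,\nabla g\nabla g^\top+g\nabla^2g\rangle$. Pass to coordinates in which $\Sigma_s$ is the identity. This at most doubles $\|\Sigma-I\|_F$. The Hermite expansion gives $\mathbb E\|\nabla g\|^2\le k\,\mathbb Eg^2$ and $\mathbb E\|\nabla^2g\|_F^2\le k^2\,\mathbb Eg^2$. Integrating over $s$ proves (15).

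Let $\mathbb Q$ be the law of a path with a Poisson clock and independent standard normal standardized innovations. Fix clocks in $\mathcal R$ and $r\le D+2$. By (14), the covariance of $(U_1,\dots,U_r)$ is within $3D\sqrt\varepsilon$ of $I$ in Frobenius norm. Elements of $\mathcal H^{\otimes r}$ have degree at most $3D^2$. By (15), their conditional second moments under the true law and under $\mathbb Q^{\otimes r}$ agree within a factor of 2. In particular,
$$\mathbb E[g(\mathbf X_1,\dots,\mathbf X_r)^2\mid\mathcal R]\le4\|g\|_{\mathbb Q^{\otimes r}}^2,\qquad\|\varphi\|_*\le2m\|\varphi\|_{\mathbb Q}.\tag{16}$$

**Step 3: sums over a clique do not cancel.** We show that $\|\varphi\|_{\mathbb Q}\le K\|\varphi\|_*$.

Given the clocks, the precision matrix of all the innovations has quadratic form
$$X(0)^\top\Theta X(0)+\sum_t(\zeta_t+\kappa S(t-))^2 .$$
Set the innovations of node 1 to a vector $u$ and all others to zero. Then $S(t)^2=X_1(t)^2\le2\|u\|^2$, so on $\mathcal R$ the form is $O(m^3)\|u\|^2$. This bounds the block of the precision matrix that belongs to node 1. Hence (F5) applies to $U_1$ given the other innovations, with $c\gtrsim m^{-3}$.

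Let $\psi=\mathbb E_{\mathbb Q}[\varphi\mid\text{clock}]$. Condition first on all clocks and on the other nodes' innovations. Then (F5) and Step 2 give
$$\|\varphi\|_*^2\ge c\,\mathbb E\big[\mathbf 1_{\mathcal R}\mathrm{Var}(\varphi(\mathbf X_1)\mid\text{clocks})\big]\ge\frac c4\|\varphi-\psi\|_{\mathbb Q}^2 .$$

The clocks are independent, so $\Psi=\sum_a\psi(\mathbf X_a)$ satisfies $\mathbb E\Psi^2\ge m\|\psi\|_{\mathbb Q}^2$. Since $\psi$ vanishes for inadmissible clocks, $\mathbb E[\Psi^2\mathbf 1_{\mathcal R^c}]\le m^2\cdot2m^{-3}\|\psi\|^2_{\mathbb Q}$. Therefore
$$\|\psi\|_{\mathbb Q}\le\|\psi\|_*\le\|\varphi\|_*+2m\|\varphi-\psi\|_{\mathbb Q}.$$

The last two displays give $\|\varphi\|_{\mathbb Q}\le K\|\varphi\|_*$ with $K\le m^C$. The two norms are thus equivalent, and $\mathcal H$ is a Hilbert space. Operator norms multiply under Hilbert tensor products, so $\|g\|_{\mathbb Q^{\otimes r}}\le K^r\|g\|_*$. Together with (16), this proves the lemma. ∎
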